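\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\hbt}{\widehat{\boldsymbol{\theta}}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bbt}{\boldsymbol{\beta}}
\newcommand{\hbbt}{\widehat{\boldsymbol{\beta}}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
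\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf On Degrees of Freedom of Linearly Constrained Least Squares:
A Short Proof of the Chen--Lin--Sen Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Lin and Sen computed the divergence and degrees of freedom of least
squares estimators with linear constraints and linearly or quadratically
penalized auxiliary variables. Their proof uses faces and normal cones to show
that, for almost every response, the binding constraints of a solution can be
preserved under small perturbations. We give a short proof of the full theorem
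that needs no such stability. Subtracting the optimality conditions at two
responses shows that each set of binding constraints determines an affine
formula for the fit. The fit is continuous and the formulas are finite in
number, so it can change formula only where two different formulas agree, which
is on a finite union of proper affine subspaces.
\end{abstract}

\section{Introduction}

Suppose that an unknown function $f$ is observed with noise at design points
$\bx_1,\dots,\bx_n$. With $\bt^*:=(f(\bx_1),\dots,f(\bx_n))$, the vector of
responses is modeled as
\begin{equation}\label{eq:model}
\by=\bt^*+\boldsymbol{\epsilon},\qquad
\boldsymbol{\epsilon}\sim N(\zero,\sigma^2\Id),\quad \sigma>0.
\end{equation}
Estimators of $\bt^*$ are often computed from a quadratic program that involves
further unknowns besides the fitted values $\bt$. Two cases are typical.

\medskip
\noindent{\bf Example 1} (Convex regression) To fit a convex function, one
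introduces a slope $\bxi_j$ at each design point and minimizes the squared
error subject to $\langle\bxi_j,\bx_i-\bx_j\rangle\le\theta_i-\theta_j$ for all
$i,j$. Adding a multiple of $\sum_j\|\bxi_j\|_2^2$ discourages steep fits.

\medskip
\noindent{\bf Example 2} (Generalized Lasso) Here $\bt=X\bbt$, and the penalty
is $\tau\sum_j|\bq_j^\top\bbt|$. It becomes the linear function
$\tau\sum_j\gamma_j$ once we add unknowns $\gamma_j\ge\pm\bq_j^\top\bbt$.

\medskip
Both are instances of the program studied by \citet{CLS20}:
\begin{equation}\label{eq:QP}
\begin{aligned}
\text{minimize}\quad &\varphi_\by(\bxi,\bt):=\tfrac12\|\bt-\by\|_2^2
   +\bd^\top\bxi+\tfrac{\lambda}{2}\|\bxi\|_2^2\\
\text{over}\quad &\Q:=\{(\bxi,\bt)\in\R^{p+n}:A\bxi+B\bt\le\bc\}.
\end{aligned}
\end{equation}
The data $A\in\R^{m\times p}$, $B\in\R^{m\times n}$, $\bc\in\R^m$,
$\bd\in\R^p$ and $\lambda\ge0$ are fixed, and $\Q$ is nonempty. We call a
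minimizer a \emph{solution at} $\by$, and its $\bt$-component $\hbt(\by)$ the
\emph{fit}. The degrees of freedom (DF) and the divergence of the fit are
\[
\df(\hbt):=\frac1{\sigma^2}\sum_{i=1}^n\Cov\big(\widehat\theta_i(\by),y_i\big),
\qquad
D(\by):=\sum_{i=1}^n\frac{\partial\widehat\theta_i}{\partial y_i}(\by).
\]
The main theorem of \citet[Theorem 3.2]{CLS20} expresses $D(\by)$, for almost
every $\by$, through the constraints that bind at an arbitrary solution. It
thereby makes the unbiased risk estimate of \citet{S81} computable for
\eqref{eq:QP}.

The contributions of the present paper are as follows.
\begin{enumerate}
\item We prove that theorem in full by linear algebra and a continuity
argument. The main step of the original proof shows that a solution at $\by$
can be continued to all nearby responses with the same binding constraints. We
show that this step can be omitted. It does not matter whether the binding
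constraints change, as long as the affine formula that they give for the fit
does not.
\item One exceptional set serves for both $\lambda=0$ and $\lambda>0$: the set
where two different formulas take the same value. It is null because distinct
affine maps agree at most on a proper affine subspace.
\end{enumerate}

We now relate the argument to earlier work. The divergence of the projection
onto a polyhedron was found by \citet{MW00} for cones, and by \citet{K09} and
\citet{TT12} in general. \citet{TT12} treat the Lasso and the generalized Lasso
through local stability of active sets, and \citet{V17} treat partly smooth
penalties through local stability of active manifolds. The proof of
\citet{CLS20}, the only earlier one we know that covers all of \eqref{eq:QP},
is of the same kind. Their Lemma 3.3 is proved by forming Minkowski sums from
faces of $\Q$ and their normal cones, together with projections and sections of
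these sets, and then keeping the solution in the relative interior of a face.
The constructions for $\lambda=0$ and $\lambda>0$ differ, and the first also
relies on a continuous selection of the nonunique variable $\bxi$. The
divergence is then extracted from the KKT system, by the implicit function
theorem when $\lambda>0$. More recently, \citet{M25} differentiate quadratic
programs under strict convexity and strict complementarity, and \citet{SH26}
obtain the DF of the constrained Lasso under rank conditions on the active
system. None of these conditions is assumed here.

Our ingredients are familiar, and we claim only the observation that they
suffice. That a fixed active set yields an affine formula is the basis of
parametric quadratic programming \citep{B02}; see \citet{E24} for polyhedral
regularizers. The view of a piecewise affine map as a continuous selection from
finitely many affine maps is developed in \citet{Sch12}. The principle that a
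continuous selection has, almost everywhere, the derivative of the selected
piece is known in automatic differentiation \citep{BP20}, and our last step is
an elementary affine version of it. The nonexpansiveness of the fit is proved
by the standard argument, as it is in \citet{CLS20}.

Section~\ref{sec:known} records the two classical facts that we quote.
Section~\ref{sec:main} contains the theorem and its two lemmas, and
Section~\ref{sec:app} gives a brief application. All proofs are in the
supplement that follows.

\section{Two Existing Results}\label{sec:known}

The first result is used only to see that \eqref{eq:QP} has a solution.

\begin{proposition}[\citealp{FW56}]\label{prop:FW}
A quadratic function that is bounded below on a nonempty polyhedron attains its
infimum on that polyhedron.
\end{proposition}

The second is used only to pass from the divergence to the DF. A function
$g:\R^n\to\R$ is \emph{almost differentiable}, with gradient $\nabla g$, if for
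each $\bh\in\R^n$ and almost every $\by$,
\begin{equation}\label{eq:ad}
g(\by+\bh)-g(\by)=\int_0^1\langle\nabla g(\by+t\bh),\bh\rangle\,dt .
\end{equation}

\begin{proposition}[{\citealp[Lemma 2]{S81}}]\label{prop:Stein}
Under \eqref{eq:model}, if $g$ is almost differentiable and
$\E\|\nabla g(\by)\|_2<\infty$, then
$\E[(\by-\bt^*)\,g(\by)]=\sigma^2\,\E[\nabla g(\by)]$.
\end{proposition}

\section{Main Result}\label{sec:main}

Besides $\Q\ne\emptyset$, the only hypothesis is that of \citet{CLS20}:
\begin{equation}\label{eq:H}
\text{if }\lambda=0,\text{ then }-\bd=A^\top\bu\text{ for some }\bu\ge\zero .
\end{equation}

\begin{lemma}\label{lem:lip}
Under \eqref{eq:H}, there is a solution at every $\by$, the fit $\hbt(\by)$ is
unique, and $\|\hbt(\by')-\hbt(\by)\|_2\le\|\by'-\by\|_2$ for all $\by,\by'$.
\end{lemma}

For $I\subseteq\{1,\dots,m\}$, let $A_I$, $B_I$ and $\bc_I$ consist of the rows
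indexed by $I$. Given a solution at $\by$, let $J$ index the constraints that
bind there, that is, hold with equality. A \emph{basis} of this solution is a
set $I\subseteq J$ indexing a maximal linearly independent family of rows of
$[A_J,B_J]$. A \emph{basis at} $\by$ is any basis of any solution at $\by$;
these are exactly the sets denoted by $I_\by$ in \citet{CLS20}. Put
\begin{equation}\label{eq:delta}
\delta(I):=\begin{cases}
n-\trace\Big(B_I^\top\big(B_IB_I^\top+\tfrac1\lambda A_IA_I^\top\big)^{-1}B_I\Big),
  &\lambda>0,\\[1mm]
n-|I|+\rank(A_I),&\lambda=0.
\end{cases}
\end{equation}
The empty basis is allowed, with the usual conventions for empty matrices, so
that $\delta(\emptyset)=n$.

\begin{theorem}[\citealp{CLS20}]\label{thm:main}
Under \eqref{eq:H}, there is a Lebesgue null set $\N\subset\R^n$, in fact a
finite union of proper affine subspaces, with the following properties.
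\begin{enumerate}
\item[(i)] The fit $\hbt(\by)$ exists and is unique for every $\by$. Each
component $\widehat\theta_i$ is almost differentiable, and outside $\N$ it is
differentiable with $\|\nabla\widehat\theta_i\|_2\le1$.
\item[(ii)] For every $\by\notin\N$ and every basis $I$ at $\by$,
\[
D(\by)=\delta(I).
\]
Moreover, $\df(\hbt)=\E[D(\by)]$ under \eqref{eq:model}.
\end{enumerate}
\end{theorem}

\begin{remark}
When $\lambda>0$, the program can be rescaled into a projection in $\R^{p+n}$.
As \citet[Remark 3.1]{CLS20} explain, this gives the formula only for almost
every pair $(\by,\bd)$, which says nothing about a prescribed $\bd$. The
difficulty does not arise below, since $\bd$ is never varied.
\end{remark}

\begin{remark}\label{rem:example}
It would not be enough to discard the points where $\hbt$ is not
differentiable. Take $n=p=1$, $\bd=0$ and the two constraints
$\pm\theta-\xi\le0$. Then $\widehat\theta(y)=y/(1+\lambda)$ for every
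$\lambda\ge0$. At $y=0$, however, the solution $(0,0)$ has the basis
$I=\{1,2\}$, and $\delta(I)=0$. For this reason $\N$ will be built from all
bases, including those that occur only on a null set of responses.
\end{remark}

The theorem rests on the next lemma. It compares any two responses that share a
basis, however far apart they are, and it has no exceptional set.

\begin{lemma}\label{lem:affine}
Assume \eqref{eq:H}, and let $I$ be a basis at some point. There is an affine
map $L_I:\R^n\to\R^n$, whose linear part $M_I$ has trace $\delta(I)$, such that
\[
\hbt(\by)=L_I(\by)\qquad\text{whenever $I$ is a basis at $\by$.}
\]
If $\lambda=0$, then $M_I$ is the orthogonal projection onto
$T_I:=\{\bt:A_I\bxi+B_I\bt=\zero\text{ for some }\bxi\}$.
\end{lemma}

The two lemmas are proved in Sections~\ref{sec:pf-lip}
and~\ref{sec:pf-affine}, and the theorem in Section~\ref{sec:pf-main}.

\section{DF of Polyhedral Penalties}\label{sec:app}

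When $\lambda=0$, Lemma~\ref{lem:affine} gives $\delta(I)=\dim T_I$, and $T_I$
can often be read off without any rank computation. As an illustration, let
$X\in\R^{n\times k}$ and $\tau>0$, let $R_1,\dots,R_l\subset\R^k$ be finite
nonempty sets with $R_j=-R_j$, and let $\hbbt$ minimize
\begin{equation}\label{eq:poly}
\tfrac12\|\by-X\bbt\|_2^2+\tau\sum_{j=1}^l\max_{\bq\in R_j}\bq^\top\bbt .
\end{equation}
Write $R_j^*$ for the set of $\bq\in R_j$ that attain the $j$th maximum at
$\hbbt$.

\begin{corollary}\label{cor:poly}
For almost every $\by$ and every minimizer $\hbbt$ of \eqref{eq:poly}, the fit
$X\hbbt$ has divergence $\dim(XS)$, where
\[
S:=\{\bbt\in\R^k:\bq^\top\bbt=\widetilde\bq^\top\bbt
\text{ for all $j$ and all }\bq,\widetilde\bq\in R_j^*\}.
\]
\end{corollary}

Formulas of this kind are known; see \citet{V17}. The choice $R_j=\{\pm\bq_j\}$
gives Example~2. Then $S$ is the orthogonal complement of
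$\{\bq_j:\bq_j^\top\hbbt=0\}$, and we recover the active set formula of
\citet[Theorem 3]{TT12}.

\appendix
\bigskip
\begin{center}{\Large\bf Supplement}\end{center}

\section{Proofs of Results in Section~\ref{sec:main}}

Both lemmas compare a solution $\bw=(\bxi,\bt)$ at $\by$ with a solution
$\bw'=(\bxi',\bt')$ at $\by'$. Write $\Delta\by:=\by'-\by$,
$\Delta\bxi:=\bxi'-\bxi$ and $\Delta\bt:=\bt'-\bt$. Since
$\nabla\varphi_\by(\bw)=(\bd+\lambda\bxi,\ \bt-\by)$, we have
\begin{equation}\label{eq:grad}
\nabla\varphi_{\by'}(\bw')-\nabla\varphi_\by(\bw)
=(\lambda\Delta\bxi,\ \Delta\bt-\Delta\by).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:lip}}\label{sec:pf-lip}

The function $\varphi_\by$ is bounded below on $\Q$. This is clear if
$\lambda>0$. If $\lambda=0$, it holds because
$\bd^\top\bxi=-\bu^\top A\bxi\ge\bu^\top(B\bt-\bc)$ on $\Q$. Hence a solution
exists by Proposition~\ref{prop:FW}.

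The segment from $\bw$ to $\bw'$ lies in $\Q$, so optimality at its two ends
gives
\[
\langle\nabla\varphi_{\by'}(\bw'),\bw'-\bw\rangle\le0\le
\langle\nabla\varphi_\by(\bw),\bw'-\bw\rangle .
\]
By \eqref{eq:grad},
$\lambda\|\Delta\bxi\|_2^2+\|\Delta\bt\|_2^2\le\langle\Delta\by,\Delta\bt\rangle$,
and therefore $\|\Delta\bt\|_2\le\|\Delta\by\|_2$. Taking $\by'=\by$ shows that
the fit is unique. \qed

\subsection{Proof of Lemma~\ref{lem:affine}}\label{sec:pf-affine}

Suppose that $I$ is a basis of both $\bw$ and $\bw'$, and let
$V:=\ker[A_I,B_I]$. Every row that binds at $\bw$ is a linear combination of
the rows in $I$, so it vanishes on $V$. The other constraints are strict at
$\bw$. Thus, for $\bv\in V$, the point $\bw+t\bv$ is feasible for all small $t$
of either sign, and optimality gives $\nabla\varphi_\by(\bw)\in V^\perp$.
Likewise $\nabla\varphi_{\by'}(\bw')\in V^\perp$. Also
$[A_I,B_I]\bw=\bc_I=[A_I,B_I]\bw'$. Subtracting and using \eqref{eq:grad},
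\begin{equation}\label{eq:key}
(\Delta\bxi,\Delta\bt)\in V,\qquad
(\lambda\Delta\bxi,\ \Delta\bt-\Delta\by)\in V^\perp .
\end{equation}
We solve \eqref{eq:key} in the form $\Delta\bt=M_I\Delta\by$, with $M_I$
depending only on $I$.

\medskip
\noindent{\bf Case 1: $\lambda=0$.} The space $T_I$ is the image of $V$ under
$(\bxi,\bt)\mapsto\bt$. By \eqref{eq:key}, $\Delta\bt\in T_I$ and
$\Delta\by-\Delta\bt\perp T_I$. So $\Delta\bt=M_I\Delta\by$, where $M_I$ is the
orthogonal projection onto $T_I$. The kernel of the map $V\to T_I$ is
$\ker A_I\times\{\zero\}$, whence
\[
\trace M_I=\dim T_I=(n+p-|I|)-(p-\rank A_I)=\delta(I).
\]

\noindent{\bf Case 2: $\lambda>0$.} As $V^\perp$ is the row space of
$[A_I,B_I]$, there is a vector $\bh$ with $\lambda\Delta\bxi=-A_I^\top\bh$ and
$\Delta\bt=\Delta\by-B_I^\top\bh$. Substituting into
$A_I\Delta\bxi+B_I\Delta\bt=\zero$ gives
\[
G\bh=B_I\Delta\by,\qquad G:=B_IB_I^\top+\tfrac1\lambda A_IA_I^\top .
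\]
The matrix $G$ is invertible, being the Gram matrix of the independent rows of
$[\lambda^{-1/2}A_I,B_I]$. So $\Delta\bt=M_I\Delta\by$ with
$M_I:=\Id-B_I^\top G^{-1}B_I$, whose trace is $\delta(I)$.

\medskip
In either case, fix one point $\by_I$ at which $I$ is a basis. The map
$L_I(\by):=\hbt(\by_I)+M_I(\by-\by_I)$ has the required properties. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf-main}

Let $\LL$ be the finite set of affine maps $L_I$ given by
Lemma~\ref{lem:affine}. Different bases may give the same element of $\LL$.
Define
\[
\N:=\bigcup_{L,L'\in\LL,\ L\ne L'}\{\by\in\R^n:L(\by)=L'(\by)\}.
\]
Each set in this union is empty or a proper affine subspace, so $\N$ is null.

Let $\by\notin\N$, and let $I$ be any basis at $\by$. Then
$\hbt(\by)=L_I(\by)\ne L(\by)$ for all $L\in\LL\setminus\{L_I\}$. Since $\hbt$
is continuous by Lemma~\ref{lem:lip} and $\LL$ is finite, there is a
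neighborhood $U$ of $\by$ such that $\hbt(\bz)\ne L(\bz)$ for all $\bz\in U$
and all $L\in\LL\setminus\{L_I\}$. But there is a basis at every $\bz$, so
$\hbt(\bz)=L(\bz)$ for some $L\in\LL$. Hence $\hbt=L_I$ on $U$. In particular,
$\hbt$ is differentiable at $\by$, and
\[
D(\by)=\trace M_I=\delta(I).
\]

For part (i), Lemma~\ref{lem:lip} gives existence, uniqueness, and the bound
$\|\nabla\widehat\theta_i\|_2\le1$ outside $\N$. A line through a point
$\by\notin\N$ meets each of the affine subspaces forming $\N$ at most once. So
\eqref{eq:ad} holds for $g=\widehat\theta_i$ at every $\by\notin\N$, by the
fundamental theorem of calculus for the Lipschitz function
$t\mapsto\widehat\theta_i(\by+t\bh)$.

Finally, Proposition~\ref{prop:Stein} gives
$\Cov(\widehat\theta_i(\by),y_i)
=\sigma^2\,\E[\partial\widehat\theta_i(\by)/\partial y_i]$.
Summing over $i$ yields $\df(\hbt)=\E[D(\by)]$. \qed

\section{Proof of the Result in Section~\ref{sec:app}}

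Write \eqref{eq:poly} in the form \eqref{eq:QP} with $\lambda=0$,
$\bxi=(\bbt,\bg)$ and $\bd=(\zero,\tau\mathbf 1)$. The constraints are
$\pm(X\bbt-\bt)\le\zero$ and $\bq^\top\bbt-\gamma_j\le0$ for $\bq\in R_j$,
$1\le j\le l$. The elements of each $R_j$ sum to zero, so \eqref{eq:H} holds
with weight $\tau/|R_j|$ on the rows coming from $R_j$ and weight zero on the
others.

Any minimizer $\hbbt$ extends to a solution by setting $\bt=X\hbbt$ and
$\gamma_j=\max_{\bq\in R_j}\bq^\top\hbbt$. The kernel of the binding rows of
this solution is
\[
\{(\bbt,\bg,\bt):\bt=X\bbt,\ \ \bq^\top\bbt=\gamma_j
\text{ for all $j$ and all }\bq\in R_j^*\}.
\]
Thus $T_I=XS$ for each of its bases $I$, and Corollary~\ref{cor:poly} follows
from Theorem~\ref{thm:main} and Lemma~\ref{lem:affine}. \qed

\end{document}
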